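# A Short Proof of Posterior Contraction in Bayesian Symmetric Tensor-on-Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha and Guhaniyogi (2020) established a near optimal Hellinger contraction rate for a Bayesian generalized linear model with a symmetric tensor response. This article gives a short, self-contained proof of their theorem. Outside an event of exponentially small probability, a single inequality bounds the likelihood by a multiple of the marginal likelihood throughout a cube of parameters. The theorem follows on applying this inequality at the true and at the fitted parameter, and integrating. No tests, covering numbers, Kullback-Leibler or chi-square estimates, or general contraction theorems are used. The proof covers every exponential family allowed in the original statement. It also improves the bound $4e^{-n\epsilon_n^2}$ to $e^{-(4-o(1))n\epsilon_n^2}$, and it requires the norms of the true latent vectors to be only bounded, rather than summable.

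**Key Words:** Hellinger distance, Low rank decomposition, Marginal likelihood, Posterior convergence, Spike and slab prior, Symmetric tensor.

## 1 Introduction

Symmetric tensors arise as responses whenever a measurement is attached to every pair, or every $D$-tuple, of a common set of nodes. A brain connectome, which records fiber counts between pairs of brain regions, is a typical example. To regress such data on scalar predictors, Guha and Guhaniyogi (2020) introduced the symmetric generalized tensor model (SGTM). Its coefficient tensor has low rank, and each node carries a latent vector with a spike and slab prior. Their main theoretical result, Theorem 1.1 of their supplementary material, gives the rate at which the posterior contracts around the true density when the number of nodes and the rank grow with the sample size.

Their proof, the only one of which we are aware, invokes Proposition 1 of Jiang (2007). This is a general result in the testing tradition of Ghosal *et al.* (2000), and its hypotheses have to be verified. The verification involves a Hellinger covering number, a bound on a divergence of chi-square type, and three lemmas on small ball probabilities. These lemmas use Anderson's inequality and bounds on the roots of auxiliary polynomials.

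Other general approaches remove only part of this work. Walker *et al.* (2007) avoid tests, but still require a covering of the model and a separate estimate of the prior mass of a Kullback-Leibler neighborhood. Fractional posteriors (Walker and Hjort, 2001; Bhattacharya *et al.*, 2019) require no covering, since the expected square root of a likelihood ratio is a Hellinger affinity. To carry this device over to the ordinary posterior, one must also control large values of the likelihood. Consistency has been obtained in this way by Walker and Hjort (2001), and recently by Bariletto and Walker (2026).

Two earlier works are closest to the argument given here. Martin and Walker (2019) bound the marginal likelihood from below by integrating near a sieve maximum likelihood estimator, and combine this with a fractional power of the likelihood ratio. Their result is designed for data-driven priors supported on a sieve, and it shows that the expected posterior mass tends to zero, without an exponential bound. Kakade and Ng (2004) compare the marginal likelihood of a generalized linear model under a Gaussian prior with the likelihood at an arbitrary parameter, at a cost quadratic in that parameter. Lemma 4.2 below is an inequality of their type, and the use made of it follows the idea of Walker and Hjort (2001) and Martin and Walker (2019).

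The contribution of this article is to show that one such inequality proves the whole theorem. At the true parameter it replaces the prior mass argument, and at the fitted parameter it replaces the tests and the covering. Taking a square root halves the quadratic cost, which makes it integrable under the prior. The inequality itself needs only a bound on the average absolute response. None of the results cited above is used in the proof of the theorem.

Section 2 describes the model and the prior. Section 3 states the theorem, and Section 4 proves it. Section 5 offers some closing remarks.

## 2 Model and Framework

This section recalls the setting of Theorem 1.1 of Guha and Guhaniyogi (2020). As there, the model has one predictor, the slab covariance is the identity, and the fitted rank equals the true rank.

### 2.1 Notations

The number of tensor modes $D\ge 2$ is fixed. The number of nodes $p_n\ge D$ and the rank $R_n\ge1$ may depend on the sample size $n$. A symmetric tensor with zero diagonal is determined by its cells in
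$$\mathcal J=\{\boldsymbol j=(j_1,\dots,j_D):1\le j_1<\dots<j_D\le p_n\}.$$
Put $q_n=|\mathcal J|\le p_n^D$ and $d_n=R_np_n$. The Euclidean and maximum norms are written $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\Phi$ is the standard normal distribution function. We write $s_n\prec t_n$ when $s_n/t_n\to0$.

### 2.2 Model and prior specification

For each $w\in\mathbb R$, let
$$g_w(y)=\exp\{a(w)y+b(w)+c(y)\}$$
be a probability density with respect to a $\sigma$-finite measure $\nu$ on $\mathbb R$. The functions $a$ and $b$ are continuously differentiable, and $a'$ never vanishes.

Node $k$ has a latent vector $\tilde{\boldsymbol u}_k=(u_k^{(1)},\dots,u_k^{(R_n)})^T$. These vectors are stacked into the parameter $\boldsymbol u\in\mathbb R^{d_n}$. The conditional density of the response, with respect to $\nu_{\boldsymbol Y}=\nu^{\otimes q_n}$, is
$$f_{\boldsymbol u}(\boldsymbol Y|x)=\prod_{\boldsymbol j\in\mathcal J}g_{xB_{\boldsymbol j}(\boldsymbol u)}(Y_{\boldsymbol j}),\qquad B_{\boldsymbol j}(\boldsymbol u)=\sum_{r=1}^{R_n}u_{j_1}^{(r)}\cdots u_{j_D}^{(r)}.$$
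The data $(\boldsymbol Y_i,x_i)$, $i=1,\dots,n$, are i.i.d. The predictor has a distribution $\nu_x$ on $[-1,1]$, and the true conditional density is $f^*=f_{\boldsymbol u^*}$, where $\boldsymbol u^*$ may depend on $n$.

The prior $\Pi$ first draws $\xi\sim U(0,1)$ and then, independently over the nodes,
$$\tilde{\boldsymbol u}_k\mid\xi\ \sim\ \xi\,N(\boldsymbol 0,\boldsymbol I)+(1-\xi)\,\delta_{\boldsymbol 0}.$$
Two properties of $\Pi$ will be needed. First, all nodes are drawn from the slab with probability $\int_0^1\xi^{p_n}d\xi=1/(p_n+1)\ge2^{-d_n}$. Hence, as measures,
$$\Pi(d\boldsymbol u)\ \ge\ 2^{-d_n}(2\pi)^{-d_n/2}e^{-\|\boldsymbol u\|^2/2}\,d\boldsymbol u. \tag{1}$$
Second, a draw from $\Pi$ is a standard normal vector with some coordinates set to zero. Hence, for $C>0$,
$$\Pi(\|\boldsymbol u\|_\infty>C)\le2d_n\{1-\Phi(C)\},\qquad \int e^{\|\boldsymbol u\|^2/4}\,\Pi(d\boldsymbol u)\le2^{d_n/2}. \tag{2}$$

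## 3 Convergence Rate for Predictive Densities

Closeness to the truth is measured by the integrated Hellinger distance $\mathcal D_H$, given by
$$\mathcal D_H^2(f,f^*)=\iint\Big(\sqrt{f(\boldsymbol Y|x)}-\sqrt{f^*(\boldsymbol Y|x)}\Big)^2\nu_{\boldsymbol Y}(d\boldsymbol Y)\,\nu_x(dx).$$
The exponential family enters the assumptions through the function
$$G(\Delta)=1+\Delta\sup_{|w|\le\Delta}|a'(w)|\,\sup_{|w|\le\Delta}|b'(w)/a'(w)|.$$

**Theorem 3.1** *Let $0<\epsilon_n<1$ and $n\epsilon_n^2\to\infty$. Suppose that, for some sequence $C_n$,*

*(i) $R_np_n\log p_n\prec n\epsilon_n^2$,*

*(ii) $R_np_n\log(1/\epsilon_n^2)\prec n\epsilon_n^2$,*

*(iii) $R_np_n\log G(R_nC_n^D)\prec n\epsilon_n^2$,*

*(iv) $1-\Phi(C_n)\le e^{-4n\epsilon_n^2}$ for all large $n$,*

*(v) $\sup_n\max_{k\le p_n}\|\tilde{\boldsymbol u}_k^*\|<\infty$.*

*Then*
$$E_{f^*}\Pi\big\{\mathcal D_H(f_{\boldsymbol u},f^*)>4\epsilon_n\,\big|\,\{\boldsymbol Y_i,x_i\}_{i=1}^n\big\}\le e^{-(4-o(1))n\epsilon_n^2}.$$
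*In particular, the left side is less than $4e^{-n\epsilon_n^2}$ for all large $n$.*

Conditions (i)–(iv) are exactly those of Guha and Guhaniyogi (2020). Their fifth condition is $\lim_n\sum_k\|\tilde{\boldsymbol u}_k^*\|<\infty$, which implies (v). Theorem 3.1 therefore contains their theorem. It also allows every node to carry a signal of constant size.

**Corollary 3.2** *Consider binary regression with the logit or probit link, or normal regression with the identity link and known variance. Under (v), the conclusion of Theorem 3.1 holds for every sequence $\epsilon_n\in(0,1)$ with $R_np_n\log n\prec n\epsilon_n^2$.*

When $p_n=O(n^\theta)$ with $\theta<1$ and $R_n=O((\log n)^{k_1})$, this gives the rate $n^{-(1-\theta)/2}(\log n)^{k_1/2+1}$ of their Corollary 1.2.

## 4 Proofs of Theoretical Results

Assume the conditions of Theorem 3.1 and drop the subscript $n$. Condition (i) gives $d\prec n\epsilon^2$, and (iv) gives $C\to\infty$. We take $n$ large throughout, so that $d\le n$ and $C\ge1$. Constants do not depend on $n$, $\boldsymbol u$ or the data. Write
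$$L(\boldsymbol u)=\prod_{i=1}^nf_{\boldsymbol u}(\boldsymbol Y_i|x_i),\qquad \bar L=\int L(\boldsymbol u)\,\Pi(d\boldsymbol u),\qquad \mathcal Q=[-C,C]^d,\qquad \Delta=RC^D.$$
As functions of the data, $L(\boldsymbol u)$ and $\bar L$ are positive probability densities with respect to $\mu=(\nu_{\boldsymbol Y}\otimes\nu_x)^{\otimes n}$. The posterior is $L(\boldsymbol u)\Pi(d\boldsymbol u)/\bar L$.

Since $a'$ never vanishes, $a(\mathbb R)$ is an open interval. On this interval the function
$$Z(t)=\int e^{ty+c(y)}\,\nu(dy)=e^{-b(a^{-1}(t))}$$
is positive and continuous. We may assume that $b'$ is not identically zero. Otherwise $Z$ is constant, and the strict convexity of $t\mapsto e^{ty}$ for $y\ne0$ forces every $g_w$ to be concentrated at $0$. In that case $\mathcal D_H\equiv0$ and there is nothing to prove.

**Lemma 4.1** *There is a constant $K_1$ such that the event $\Omega=\{\sum_{i,\boldsymbol j}|Y_{i,\boldsymbol j}|\le K_1nq\}$ satisfies $P_{f^*}(\Omega^c)\le e^{-4n}$.*

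**Proof** The Cauchy-Schwarz inequality gives $|B_{\boldsymbol j}(\boldsymbol u^*)|\le\|\tilde{\boldsymbol u}^*_{j_1}\|\cdots\|\tilde{\boldsymbol u}^*_{j_D}\|$. By (v), all the numbers $x_iB_{\boldsymbol j}(\boldsymbol u^*)$ therefore lie in a fixed compact interval $I$. Choose $s>0$ with $a(I)\pm s\subset a(\mathbb R)$. By compactness there is a constant $K_0$ such that
$$\int e^{s|y|}g_w(y)\,\nu(dy)\le\frac{Z(a(w)+s)+Z(a(w)-s)}{Z(a(w))}\le e^{K_0}\qquad\text{for all }w\in I.$$
The $nq$ responses are independent given the predictors, so Markov's inequality yields $P_{f^*}(\Omega^c)\le e^{(K_0-sK_1)nq}$. Take $K_1=(K_0+4)/s$. ∎

**Lemma 4.2** *There is a constant $K$ such that, for all large $n$, on $\Omega$,*
$$L(\boldsymbol u)\le T\,e^{\|\boldsymbol u\|^2/2}\,\bar L\quad\text{for every }\boldsymbol u\in\mathcal Q,\qquad\text{where } T=\Big(\frac{Knq\,G(\Delta)}{d}\Big)^d.$$

**Proof** Let $A$ and $M$ be the suprema of $|a'|$ and $|b'/a'|$ on $[-\Delta,\Delta]$. Then $\Delta AM\le G(\Delta)$, and $|\partial_w\log g_w(y)|\le A(|y|+M)$ on this interval. Since $\Delta\to\infty$ and $b'\not\equiv0$, there is a constant $M_0>0$ with $M\ge M_0$ for large $n$.

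For $\boldsymbol u,\boldsymbol v\in\mathcal Q$, both $B_{\boldsymbol j}(\boldsymbol u)$ and $B_{\boldsymbol j}(\boldsymbol v)$ lie in $[-\Delta,\Delta]$. Changing one factor at a time shows that they differ by at most $D\Delta\|\boldsymbol v-\boldsymbol u\|_\infty/C$. As $|x_i|\le1$, the mean value theorem gives, on $\Omega$,
$$|\log L(\boldsymbol v)-\log L(\boldsymbol u)|\le nqA(K_1+M)\,D\Delta\,\frac{\|\boldsymbol v-\boldsymbol u\|_\infty}{C}\le K_2\,nq\,G(\Delta)\,\frac{\|\boldsymbol v-\boldsymbol u\|_\infty}{C}, \tag{3}$$
where $K_2=D(1+K_1/M_0)$.

Now fix $\boldsymbol u\in\mathcal Q$, put $\rho=d/\{nqG(\Delta)\}\le1$, and consider the cube
$$\mathcal V=(1-\rho)\boldsymbol u+\rho[-1,1]^d,$$
whose volume is $(2\rho)^d$. By convexity, each $\boldsymbol v\in\mathcal V$ lies in $\mathcal Q$ and satisfies $\|\boldsymbol v\|^2\le\|\boldsymbol u\|^2+d$. It also satisfies $\|\boldsymbol v-\boldsymbol u\|_\infty\le2\rho C$, so $L(\boldsymbol v)\ge e^{-2K_2d}L(\boldsymbol u)$ by (3). Integrating over $\mathcal V$ and using (1), we obtain
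$$\bar L\ge e^{-2K_2d}L(\boldsymbol u)\,\Pi(\mathcal V)\ge e^{-2K_2d}L(\boldsymbol u)\,\rho^d(2\pi e)^{-d/2}e^{-\|\boldsymbol u\|^2/2}.$$
This is the claim with $K=\sqrt{2\pi e}\,e^{2K_2}$. ∎

**Proof of Theorem 3.1**

Write $L^*=L(\boldsymbol u^*)$ and $S=Te^{\|\boldsymbol u^*\|^2/2}$. By (v), $\boldsymbol u^*\in\mathcal Q$ for large $n$. On $\Omega$, Lemma 4.2 at $\boldsymbol u^*$ gives $L^*\le S\bar L$. Multiplying by the same lemma at $\boldsymbol u\in\mathcal Q$ and taking square roots gives $\sqrt{L^*L(\boldsymbol u)}\le Se^{\|\boldsymbol u\|^2/4}\bar L$. Thus, on $\Omega$,
$$\frac{L^*L(\boldsymbol u)}{\bar L}\le\begin{cases}S\,e^{\|\boldsymbol u\|^2/4}\sqrt{L^*L(\boldsymbol u)},&\boldsymbol u\in\mathcal Q,\\[2pt] S\,L(\boldsymbol u),&\boldsymbol u\notin\mathcal Q.\end{cases} \tag{4}$$

Let $\mathcal A=\{\boldsymbol u:\mathcal D_H(f_{\boldsymbol u},f^*)>4\epsilon\}$. For $\boldsymbol u\in\mathcal A$,
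$$\int\sqrt{L^*L(\boldsymbol u)}\,d\mu=\Big\{1-\tfrac12\mathcal D_H^2(f_{\boldsymbol u},f^*)\Big\}^n\le e^{-8n\epsilon^2},\qquad\int L(\boldsymbol u)\,d\mu=1.$$
By Fubini's theorem, followed by Lemma 4.1, (4), (2) and (iv),
$$\begin{aligned}E_{f^*}\Pi\big(\mathcal A\,\big|\,\{\boldsymbol Y_i,x_i\}_{i=1}^n\big)&\le P_{f^*}(\Omega^c)+\int_{\mathcal A}\int_\Omega\frac{L^*L(\boldsymbol u)}{\bar L}\,d\mu\,\Pi(d\boldsymbol u)\\&\le e^{-4n}+S\big(2^{d/2}e^{-8n\epsilon^2}+2d\,e^{-4n\epsilon^2}\big).\end{aligned} \tag{5}$$

Since $\epsilon<1$ and $d\prec n\epsilon^2$, it remains to check that $\log S\prec n\epsilon^2$. We have
$$\log S=\Big\{\tfrac12\|\boldsymbol u^*\|^2+d\log(Kq)\Big\}+d\log\frac1{\epsilon^2}+d\log G(\Delta)+d\log\frac{n\epsilon^2}{d}.$$
The term in braces is $O(d\log p)$, because $\|\boldsymbol u^*\|^2=O(p)$ by (v) and $q\le p^D$. The first three terms are therefore $o(n\epsilon^2)$ by (i), (ii) and (iii), respectively. The last term equals $n\epsilon^2(\log t)/t$ with $t=n\epsilon^2/d\to\infty$, so it is $o(n\epsilon^2)$ as well. Hence the right side of (5) is at most $e^{-(4-o(1))n\epsilon^2}$. ∎

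**Proof of Corollary 3.2**

In each of the three families, $|a'(w)|$ and $|b'(w)/a'(w)|$ are $O(1+|w|)$. This is immediate in the normal and logit cases, and follows from Mills' ratio in the probit case (Jiang, 2007, Section 4). Thus $G$ grows at most polynomially.

Take $C_n=\sqrt{8n}$. Then $1-\Phi(C_n)\le e^{-4n}$, which gives (iv). The hypothesis implies $n\epsilon_n^2\to\infty$, and also that $p_n$, $R_n$ and $1/\epsilon_n^2$ are at most $n$ for large $n$. The logarithms in (i)–(iii) are therefore $O(\log n)$, and these conditions hold. ∎

## 5 Conclusion and Future Work

This article derives the contraction theorem for the SGTM from one comparison between the likelihood and the marginal likelihood. The argument uses the tensor structure only to bound $B_{\boldsymbol j}$ and its increments, and it uses the prior only through (1) and (2).

Inequality (1) retains only the component of the prior in which every node is active. Consequently the rate here, like the original one, depends on the total number of nodes. It would be of interest to adapt Lemma 4.2 to the sparse components of the prior, so as to obtain a rate governed by the number of active nodes. Another natural question is whether an unknown rank can be handled in the same way.
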